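# A quadratic lower bound on the block size of semidefinite relaxations for the nearest GCD

Claude

*Autonomous unpublished manuscript*

**Abstract** The squared distance from two monic complex polynomials of degree $m$ to the nearest monic pair with a common root is the minimum of a rational function of two real variables. Nie, Demmel and Gu bound this minimum by a sum of squares (SOS) relaxation with one linear matrix inequality of size $\binom{m+2}{2}$. We show that this size is optimal up to a constant factor, even if only a constant fraction of their bound is wanted. We allow any semidefinite relaxation of the rational function whose constraints do not depend on the two polynomials, with any finite number of variables and blocks. If it always attains $1/\kappa$ times the SOS bound, then some block has size at least $c_\varepsilon m^2/\kappa^{2+\varepsilon}$, for every $\varepsilon>0$. A power of $\kappa$ is unavoidable, since blocks of size $4m$ suffice for $\kappa=O(m^3)$.

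**Keywords** Rational function · Greatest common divisor · Sum of squares · Linear matrix inequality · Extended formulation

## 1 Introduction

Let $p,q\in\mathbb C[z]$ be monic of degree $m$. We study the problem

$$r^*=\min_{z\in\mathbb C}\ \frac{f(z)}{g(z)},\qquad f=|p|^2+|q|^2,\qquad g=\sum_{j=0}^{m-1}|z|^{2j}. \tag{1.1}$$

Karmarkar and Lakshman [12] showed that $r^*$ is the squared Euclidean distance, in the coefficients, from $(p,q)$ to the monic pairs with a nontrivial common divisor. Building on Jibetean and de Klerk [11], Nie, Demmel and Gu [15] proposed the lower bound

$$r^*_{\rm sos}=\sup\{\gamma:\ f-\gamma g\text{ is a sum of squares in }\mathbb R[x,y]\},\qquad z=x+iy. \tag{1.2}$$

This bound is exact in all their GCD examples. Its cost is a linear matrix inequality (LMI) of size $\binom{m+2}{2}$. They discuss the size of the LMI as the practical limit of the SOS approach, and point to sparsity as a way to reduce it [15, Sect. 5]; see also [14].

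Problem (1.1) looks well suited to such a reduction. It has only $4m$ real parameters, and $f-\gamma g$ is a Hermitian form in the $m+1$ monomials $1,z,\dots,z^m$. We prove that no substantial reduction is possible with constraints that are fixed in advance. Every such relaxation of (1.1) that always attains $r^*_{\rm sos}/\kappa$ has a block of size at least

$$c_\varepsilon\,m^2/\kappa^{2+\varepsilon}.$$

Thus the least block size that recovers a fixed fraction of (1.2) has order exactly $m^2$. Since $r^*\ge r^*_{\rm sos}$, the lower bound also applies to relaxations that approximate $r^*$ itself.

The closest earlier result is due to Averkov [1], who extended an argument of Fawzi [4]. He proved that a closed convex cone of nonnegative bivariate polynomials of degree at most $2m$ that contains *all* sums of squares needs a block of size $\binom{m+2}{2}$. His criterion counts zeros that can be prescribed. For $\kappa>1$, the polynomials $f-(r^*_{\rm sos}/\kappa)g$ have at most $m$ zeros, so for our problem that criterion stops at size $m+1$. Lower bounds that tolerate approximation are known for constraint satisfaction problems [13]; see also [7] on separable states. Those problems have a growing number of variables, while (1.1) has two.

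We start from the factorization theorem of Gouveia, Parrilo and Thomas [9], and from the rescaling at a general point that Scheiderer [17] and Fawzi [5] used to rule out exact representations. The new part is a way to read off the block size after rescaling. A certificate is a vector of polynomials, and its leading form traces a loop on a sphere. We show that small blocks force this loop to move at almost the largest speed allowed by Bernstein's inequality. On the other hand, each near-common root of $p$ and $q$ slows the loop down, and these losses add up when the roots lie on a line.

We use the following notation. A *vector polynomial* is a finite tuple $H$ of elements of $\mathbb R[x,y]$, viewed as a function of $z$. Its pointwise Euclidean norm is $|H|$, and its homogeneous part of degree $t$ is $[H]_t$. A function *vanishes to order* $t$ at a point if its derivatives of order less than $t$ vanish there. We often use that a sequence of vector polynomials of fixed length and bounded degree has a convergent subsequence if their squared norms converge. Bernstein's inequality states that $\max|\varphi'|\le t\max|\varphi|$ for trigonometric polynomials $\varphi$ of degree at most $t$ [18].

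Section 2 states the theorem and reduces it to a question about polynomial certificates. Section 3 bounds the speed of a certificate from above. Section 4 bounds it from below and finishes the proof. Section 5 treats blocks of linear size, and Sect. 6 lists what remains open.

## 2 Semidefinite relaxations

Fix the degree $m$, and let $\Omega$ be either $\mathbb C$ or an open disc.

**Definition 2.1** A *relaxation* $\mathcal R$ of (1.1) with *block size* $s\ge1$ consists of a set

$$S=\{w\in\mathbb R^N:\ X_1(w)\succeq0,\dots,X_J(w)\succeq0\}$$

and an affine function $\ell_{p,q}$ for each monic pair $(p,q)$ of degree $m$. The $X_\nu$ are real symmetric matrices of size at most $s$, affine in $w$. We require that for every $z\in\Omega$ there is a point $w(z)\in S$ with

$$\ell_{p,q}(w(z))=f(z)/g(z)\qquad\text{for all }(p,q).$$

The *value* of the relaxation is $r^*_{\mathcal R}=\inf_S\ell_{p,q}$. There is no bound on $N$ or $J$.

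**Example 2.2** The moment form of (1.2) is a relaxation with $s=\binom{m+2}2$. Here $w(z)$ is the vector of monomials at $z$, divided by $g(z)$, and the value is $r^*_{\rm sos}$ [15, Theorem 2.1(i)]. Each level of the big ball hierarchy of [15, Sect. 2.1], with a fixed ball, is also a relaxation. So is every variant that imposes positivity only on a fixed list of principal submatrices.

**Theorem 2.3** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $m\ge1$ and $\kappa\ge1$, and let $\mathcal R$ be a relaxation with block size $s$. If $r^*_{\mathcal R}\ge r^*_{\rm sos}/\kappa$ for all monic $p,q\in\mathbb C[z]$ of degree $m$, then*

$$s\ \ge\ c_\varepsilon\,\frac{m^2}{\kappa^{2+\varepsilon}}.$$

**Remark 2.4** The set $S$ and the points $w(z)$ are independent of $(p,q)$. Some restriction of this kind is necessary, since a relaxation tailored to one instance could simply contain the answer. Methods that put $p,q$ into the constraints, or that keep the perturbed coefficients as further unknowns, are not covered.

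### 2.1 Polynomial certificates

For a finite family $U=(U_\nu)$ of spaces of vector-valued functions, let $\Sigma(U)$ be the cone of finite sums $\sum_j|h_j|^2$ in which each $h_j$ lies in one of the $U_\nu$. The first lemma is a version of the factorization theorem [9]; compare [5, Theorem 7].

**Lemma 2.5** *Given $\mathcal R$, there are a disc $O$ and spaces $U_0,\dots,U_J$ of real analytic maps $O\to\mathbb R^s$, each of dimension at most $s$, such that $f-\gamma g\in\Sigma(U)$ on $O$ whenever $\gamma\le r^*_{\mathcal R}$.*

*Proof* Pad the $X_\nu$ to size $s$, and put $X_0=I$. The polynomials $g(z)\ell_{p,q}(w)-f(z)$ in $(x,y,w)$ have bounded degree, so finitely many of them define their common zero set. We may therefore choose $w(z)$ semialgebraic. Then the matrices $T_\nu(z)=(g(z)X_\nu(w(z)))^{1/2}$ are semialgebraic, and hence analytic on some disc $O$; see [2] for these facts. Let $U_\nu=\{T_\nu(\cdot)b:b\in\mathbb R^s\}$.

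Take $w_0$ in the relative interior of $S$. If $X_\nu(w_0)b=0$, then the nonnegative affine function $b^TX_\nu(w)b$ vanishes on $S$. Thus $X_\nu(w)b=0$ on the affine hull of $S$. After restricting to this hull and removing these common kernels, the point $w_0$ is strictly feasible. Semidefinite duality now gives $B_\nu\succeq0$ with

$$\ell_{p,q}(w)-\gamma=\sum_{\nu=0}^J\operatorname{tr}(B_\nu X_\nu(w))\qquad(w\in S).$$

Substitute $w=w(z)$, multiply by $g(z)$, and write each $B_\nu$ as a sum of matrices $bb^T$. □

Next we pass to spaces of lowest-order Taylor terms, the least spaces of de Boor and Ron [3]. Part (i) below is known; see Izumi [10]. Part (ii) is the rescaling idea of [5,17]. We include both proofs.

**Lemma 2.6** *There are $z_0\in O$ and spaces $W_0,\dots,W_J$ of vector polynomials, each of dimension at most $s$, such that:*

(i) *Each $W_\nu$ is spanned by homogeneous elements and is closed under $\partial_x$ and $\partial_y$.*

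(ii) *If $F_\delta\in\Sigma(U)$ and $F_\delta(z_0+\delta z)\to F(z)$ locally uniformly as $\delta\downarrow0$, then $F\in\Sigma(W)$.*

*Proof* Let $U_\nu^t(a)$ consist of the elements of $U_\nu$ that vanish to order $t$ at $a$. It is the kernel of a matrix analytic in $a$, so its dimension is minimal on a dense open set. By Baire's theorem, some $z_0$ lies in all these sets. Let $W_\nu$ be spanned by the forms $[u(z_0+\cdot)]_t$ with $t\ge0$ and $u\in U_\nu^t(z_0)$.

The spaces $U_\nu^t(z_0)$ decrease to $0$. Take a basis $(u_j)$ of $U_\nu$ adapted to this filtration, with vanishing orders $t_j$. As $\delta\downarrow0$, the functions $\delta^{-t_j}u_j(z_0+\delta z)$ converge to a basis of $W_\nu$. In particular $\dim W_\nu\le s$.

(i) Let $u\in U_\nu^t(z_0)$ with $t\ge1$. Since the dimension is locally constant, $u$ extends to a smooth family $u_a\in U_\nu^t(a)$. Let $\dot u\in U_\nu$ be the derivative of this family with respect to $\operatorname{Re}a$ at $z_0$. Differentiating the identities $(\partial^\alpha u_a)(a)=0$, $|\alpha|<t$, shows that $\dot u+\partial_xu$ vanishes to order $t$ at $z_0$. Hence $\dot u\in U_\nu^{t-1}(z_0)$, and

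$$\partial_x[u(z_0+\cdot)]_t=-[\dot u(z_0+\cdot)]_{t-1}\in W_\nu.$$

The same argument applies to $\partial_y$.

(ii) Express $F_\delta(z_0+\delta z)$ by one positive semidefinite Gram matrix for each $\nu$, using the rescaled bases above. Their limits are linearly independent in $L^2$ of the unit disc. Integration over that disc therefore bounds the traces of the Gram matrices, and we pass to a convergent subsequence. □

Put $\mathcal W=\prod_\nu(W_\nu)^s$. Each Gram matrix has rank at most $s$, so

$$\Sigma(W)=\{|H|^2:H\in\mathcal W\}.$$

In particular this cone is closed.

### 2.2 The hard instances

Fix an integer $d\ge3$ and assume $m\ge2d^2$. For $A\in\mathbb C[z]$, put

$$n=\Big\lfloor\frac m{2d}\Big\rfloor,\qquad M=nd,\qquad F_A=|A^d-1|^2+|A|^2. \tag{2.1}$$

Then $M\ge m/4$ and $0\le m-2M<2d\le2n$.

**Proposition 2.7** *Suppose that $r^*_{\mathcal R}\ge r^*_{\rm sos}/\kappa$ for all pairs, and put $\gamma=1/(40\kappa)$. Then $F_A-\gamma\in\Sigma(W)$ for every $A$ of degree $2n$.*

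*Proof* Write $F\sqsubseteq G$ if $G-F$ is SOS. We use three facts about $a,b\in\mathbb C[z]$.

(a) $|a+b|^2\sqsubseteq2|a|^2+2|b|^2$.

(b) If $\pi\in\mathbb R[t]$ is nonnegative on $[0,\infty)$, then $\pi(|a|^2)$ is SOS. Indeed, $\pi=\pi_0+t\pi_1$ with $\pi_0,\pi_1$ SOS.

(c) If $\deg a=t\geq 1$, then $\sum_{j\le t}|z|^{2j}\sqsubseteq C_a(1+|a|^2)$ for some constant $C_a$.

To see (c), put $\Theta=\sum_{j<t}|z|^{2j}$. By (a), $|z|^{2t}\sqsubseteq C(|a|^2+\Theta)$ for some $C$. By (b), $(2C+1)\Theta\sqsubseteq|z|^{2t}+C'$ for some $C'$. Add twice the first relation to the second.

For small $\eta>0$, define

$$E=1+\eta z^{m-2M},\qquad B=EA^{d-1},\qquad P=AB-1,\qquad F=|P|^2+|A|^2.$$

The factor $E$ makes $\deg P=m$. By (a) and (c), $|E|^2\sqsubseteq4+2|A|^2$ when $\eta$ is small. Hence (b) gives

$$|B|^2\sqsubseteq|E|^2(|A|^{2d}+1)=|P+1|^2+|E|^2\sqsubseteq2F+6.$$

Expanding $\frac1{24}|12A-\bar B|^2+|P+\frac12|^2$, we obtain

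$$1=\operatorname{Re}(AB)-\operatorname{Re}P\ \sqsubseteq\ 6|A|^2+\tfrac1{24}|B|^2+|P|^2+\tfrac14\ \sqsubseteq\ \tfrac{73}{12}F+\tfrac12.$$

Thus $1\sqsubseteq13F$. For small $\delta>0$, facts (a) and (c) now give

$$g(z_0+\delta z)\ \sqsubseteq\ 2g(z_0)+C\delta^2\sum_{j<m}|z|^{2j}\ \sqsubseteq\ g(z_0)(3+|P|^2)\ \sqsubseteq\ 40g(z_0)F, \tag{2.2}$$

with $C$ independent of $\delta$.

Let $\alpha$ be the leading coefficient of $P$. Define monic polynomials of degree $m$ by

$$p(z_0+\delta z)=\frac{\delta^m}{\alpha}(P+A)(z),\qquad q(z_0+\delta z)=\frac{\delta^m}{\alpha}(P-A)(z).$$

Then $f(z_0+\delta z)=\lambda F(z)$ with $\lambda=2\delta^{2m}/|\alpha|^2$. By (2.2), $r^*_{\rm sos}\ge\lambda/(40g(z_0))$, so $r^*_{\mathcal R}\ge\lambda\gamma/g(z_0)$. Lemma 2.5 shows that $f/\lambda-\gamma g/g(z_0)\in\Sigma(U)$. Letting $\delta\downarrow0$ in Lemma 2.6(ii) gives $F-\gamma\in\Sigma(W)$. Finally let $\eta\downarrow0$. □

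## 3 The speed of a certificate

Let $\Phi$ be a homogeneous vector polynomial of degree $t$ with $|\Phi(z)|=c|z|^t$, where $c>0$. Then $c^{-1}\Phi(e^{i\vartheta})$ is a loop on a unit sphere. We define the *speed* of $\Phi$ to be the speed of this loop at $\vartheta=\pi/2$, that is,

$$\sigma(\Phi)=c^{-1}|\partial_x\Phi(i)|.$$

Bernstein's inequality gives $\sigma(\Phi)\le t$, with equality for $\Phi=(\operatorname{Re}z^t,\operatorname{Im}z^t)$. The next lemma shows that certifying a positive bound for $F_A$ costs speed, already when $A$ is linear.

**Lemma 3.1** *Let $0<\gamma\le1$ and $\xi\in\mathbb C\setminus\{0\}$. If a vector polynomial $G$ satisfies $|G|^2=F_{\xi z}-\gamma$, then*

$$\sigma([G]_d)\le d-c_d\,\gamma^{2+2/(d-2)},$$

*where $c_d>0$ depends only on $d$.*

*Proof* We bound the speed of the loop at every angle, so we may substitute $z/\xi$ for $z$ and assume $\xi=1$. The polynomial $G$ has degree $d$. Write

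$$\phi(\vartheta)=[G]_d(e^{i\vartheta})=a\cos d\vartheta+b\sin d\vartheta+(\text{lower frequencies}).$$

Since $|\phi|=1$, the terms of frequency $2d$ in $|\phi|^2$ vanish. Hence $|a|=|b|$ and $a\cdot b=0$. Put $\tau=1-|a|^2$, which is nonnegative by Parseval's identity.

We first bound $\tau$ from below. Let $G_1=G-a\operatorname{Re}z^d-b\operatorname{Im}z^d$, and let $\langle\cdot\rangle_\rho$ denote the mean over $|z|=\rho$. On this circle $G_1$ has only frequencies less than $d$. Therefore, for $\rho\ge1$,

$$\langle|G_1|^2\rangle_\rho=\tau\rho^{2d}+1+\rho^2-\gamma\le\tau\rho^{2d}+2\rho^2.$$

Multiply $|G|^2=|z^d-1|^2+|z|^2-\gamma$ by $\cos d\vartheta$ and take means. As $|G-G_1|$ is constant on the circle, this gives

$$\rho^d\,a\cdot\langle G_1\rangle_\rho+\langle|G_1|^2\cos d\vartheta\rangle_\rho=-\rho^d.$$

So the function $\mu(\rho)=1+a\cdot\langle G_1\rangle_\rho$ satisfies $|\mu(\rho)|\le\tau\rho^d+2\rho^{2-d}$ for $\rho\ge1$. Also,

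$$\mu(0)\ge1-|G(0)|=1-\sqrt{1-\gamma}\ge\gamma/2.$$

Now $\mu$ is a polynomial of degree at most $d$. Thus $\mu(0)$ is a linear combination of $\mu(\rho),\mu(2\rho),\dots,\mu((d+1)\rho)$ whose coefficients depend only on $d$. For some $C_d\ge1$ we get

$$\gamma\le C_d(\tau\rho^d+\rho^{2-d})\qquad(\rho\ge1).$$

Choosing $\rho^{d-2}=2C_d/\gamma$ yields $\tau\ge(\gamma/(2C_d))^{2+2/(d-2)}$.

It remains to show that $|\phi'|\le d-\tau/4$. M. Riesz's interpolation formula [18, Chap. X] states that a trigonometric polynomial $\varphi$ of degree at most $d$ satisfies

$$\varphi'(0)=\sum_{j=1}^{2d}(-1)^{j-1}\lambda_j\varphi(\vartheta_j),\qquad\vartheta_j=\frac{(2j-1)\pi}{2d},\qquad\lambda_j=\frac1{4d\sin^2(\vartheta_j/2)}.$$

Here $\sum_j\lambda_j=d$ and $\lambda_j\ge1/(4d)$. Apply it to $\varphi(\vartheta)=e\cdot\phi(\vartheta_0+\vartheta)$, for any angle $\vartheta_0$ and unit vector $e$. Since $|\varphi|\le1$,

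$$d-\varphi'(0)\ge\frac1{4d}\sum_{j=1}^{2d}\big(1-(-1)^{j-1}\varphi(\vartheta_j)\big).$$

The alternating sum annihilates all frequencies less than $d$, and the part of $\varphi$ of frequency $d$ is bounded by $|a|$. The right-hand side is therefore at least $(1-|a|)/2\ge\tau/4$. □

Losses of speed at collinear zeros add up. From now on, let

$$A_0(z)=\prod_{j=1}^n(z-ij).$$

**Lemma 3.2** *Let $G$ be a vector polynomial with $|G|=|A_0|^d$, and put $\Phi_j=[G(ij+\cdot)]_d$. Then*

$$\sigma([G]_M)\le\sum_{j=1}^n\sigma(\Phi_j).$$

*Proof* The polynomial $G$ has degree $M$ and vanishes to order $d$ at each point $ij$. Moreover $|[G]_M|=|z|^M$ and $|\Phi_j|=|A_0'(ij)|^d|z|^d$. As a polynomial in $y$, the function $(\partial_xG)(iy)$ has degree less than $M$ and vanishes to order $d-1$ at $y=1,\dots,n$. Hence there are vectors $v_j$ with

$$\frac{(\partial_xG)(iy)}{\prod_j(y-j)^d}=\sum_{j=1}^n\frac{v_j}{y-j}.$$

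Letting $y\to j$ gives $|v_j|=\sigma(\Phi_j)$. Letting $y\to\infty$ gives $|\sum_jv_j|=\sigma([G]_M)$. □

## 4 Certificates with small blocks

We first show that the elements of a small block satisfy a differential equation of low order. We use Gerstenhaber's theorem [6]: the unital algebra generated by two commuting $s\times s$ matrices has dimension at most $s$. The middle step of the proof is the two-variable case of a standard fact about Hilbert functions; compare [8].

**Lemma 4.1** *Suppose that $16s\le M^2$, and put $k=\lfloor4s/M\rfloor$. For each $\nu$ there is a nonzero binary form $\omega_\nu$ of degree $k$ such that $\omega_\nu(\partial_x,\partial_y)h=0$ for every $h\in W_\nu$ that vanishes to order $M$ at $0$.*

*Proof* Let $I_t$ be the space of real forms of degree $t$ in $\partial_x,\partial_y$ that annihilate $W_\nu$, and put $N_t=t+1-\dim I_t$. By Lemma 2.6(i), the two derivatives act on $W_\nu$ and generate an algebra of dimension $\sum_tN_t$. Hence $\sum_tN_t\le s$.

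If $I_t\ne0$, then $\partial_xI_t+\partial_yI_t$ has larger dimension than $I_t$, so $N_{t+1}\le N_t$. Put $t_0=\lceil M/2\rceil$. For $t\le t_0$ it follows that

$$N_t\ge\min(t+1,N_{t_0})\ge\frac{t+1}{t_0+1}N_{t_0}.$$

Summing gives $s\ge MN_{t_0}/4$, so $N_{t_0}\le k\le M/4$. In particular $I_{t_0}\ne0$. There are more than $M/2$ integers in $[t_0,M]$, so one of them, say $t$, satisfies $N_{t+1}=N_t$. Call this value $k'$; then $k'\le k$.

Dehomogenize $I_t$ to a space $Z\subset\mathbb R[\zeta]$ of dimension $r=t+1-k'$. Since $\dim(Z+\zeta Z)\le r+1$, the requirement $\zeta a\in Z$ is at most one linear condition on $a\in Z$. Imposing it $r-1$ times, we find $a\ne0$ with $a,\zeta a,\dots,\zeta^{r-1}a\in Z$. Then $\deg a\le k'$. Homogenizing gives a nonzero form $\omega$ of degree $k'$ whose multiples of degree $t$ all lie in $I_t$.

For $h\in W_\nu$, all derivatives of order $t-k'$ of $\omega(\partial_x,\partial_y)h$ are therefore zero. So this polynomial has no terms of degree $M-k'$ or more. If $h$ vanishes to order $M$ at $0$, it has no terms of lower degree either. Let $\omega_\nu$ be any nonzero multiple of $\omega$ that is a form of degree $k$. □

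For $0\le k\le M$, let $V_k$ be the complex span of all polynomials $h(x,y)$ of degree at most $2M$ that vanish to order $M$ at $z=0$ and at $z=1$, and that satisfy some equation

$$(\partial_y-\lambda_1\partial_x)\cdots(\partial_y-\lambda_k\partial_x)h=0,\qquad\lambda_1,\dots,\lambda_k\in\mathbb C. \tag{4.1}$$

The $\lambda_j$ may vary with $h$. This is why the number of blocks will not matter.

**Lemma 4.2** *There is an absolute constant $C_0$ with the following property. If $h\in V_k$ and $|h|\le|z|^M|z-1|^M$ on $\mathbb C$, then $\varphi(\vartheta)=[h]_M(e^{i\vartheta})$ satisfies*

$$|\varphi''(\pi/2)+M^2\varphi(\pi/2)|\le C_0kM.$$

*Proof* Since $V_0=0$, assume $k\ge1$. Put $l=2k+2$ and $K=20l\le80k$. As $|\varphi|\le1$, Bernstein's inequality bounds the left-hand side by $2M^2$. So we may also assume $M\ge2K$.

*Step 1: the form of $h$.* First let $h$ be one of the polynomials spanning $V_k$. Put $h_t=\prod_{j\le t}(\partial_y-\lambda_j\partial_x)h$, so that $h_0=h$ and $h_k=0$. Integration along characteristics gives the polynomial identity

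$$h_t(x,y)=h_t(x+\lambda_{t+1}y,0)+y\int_0^1h_{t+1}\big(x+(1-\theta)\lambda_{t+1}y,\ \theta y\big)\,d\theta.$$

By repeated substitution, $h$ lies in the span of the polynomials $y^th_t(x+\lambda y,0)$ with $t<k$ and $\lambda\in\mathbb C$.

The polynomial $h_t(x,0)$ has degree at most $2M-t$ and is divisible by $x^{M-t}(x-1)^{M-t}$. The quotient is a combination of the $x^j(x-1)^{t-j}$ with $0\le j\le t$. So $h$ is a combination of products

$$y^{t-j}(x+\lambda y)^{M-(t-j)}\ \cdot\ y^j(x-1+\lambda y)^{M-j}.$$

The first factor is a form of degree $M$ in $z,\bar z$, and the second is one in $z-1,\bar z-1$. Write $x+\lambda y=\alpha z+\alpha'\bar z$, and put

$$u=\frac{\bar z}{z},\qquad v=\frac{\bar z-1}{z-1}.$$

We conclude that every $h\in V_k$ equals $z^M(z-1)^M\psi(u,v)$, where $\psi$ is a combination of polynomials

$$(\alpha+\alpha'u)^{M-k}(\alpha+\alpha'v)^{M-k}u^jv^{j'},\qquad0\le j,j'\le k. \tag{4.2}$$

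Write $\psi=\sum c_{\beta,\beta'}u^\beta v^{\beta'}$ with $0\le\beta,\beta'\le M$, and let $\psi_b$ be its part of total degree $b$. In terms of falling factorials,

$$\binom{M-k}{\beta-j}=\binom M\beta\frac{(\beta)_j\,(M-\beta)_{k-j}}{(M)_k}.$$

In (4.2), the powers of $\alpha$ and $\alpha'$ that accompany $u^\beta v^{b-\beta}$ do not depend on $\beta$. Hence there are polynomials $\pi_b$ with

$$c_{\beta,b-\beta}=\binom M\beta\binom M{b-\beta}\pi_b(\beta),\qquad\deg\pi_b\le2k. \tag{4.3}$$

The directions from $0$ and from $1$ to $z$ can be prescribed modulo $\pi$, provided they are distinct and not horizontal. So the pairs $(u,v)$ are dense in the torus $|u|=|v|=1$. Thus $|\psi|\le1$ there, and $|c_{\beta,\beta'}|\le1$.

Finally, $\varphi(\vartheta)=(-1)^M\sum c_{\beta,\beta'}e^{i(M-2\beta)\vartheta}$. The quantity to be estimated is therefore $4|\Lambda(\psi)|$, where

$$\Lambda(\psi)=\sum_{\beta,\beta'}(-1)^\beta\beta(M-\beta)\,c_{\beta,\beta'}.$$

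*Step 2: middle degrees.* Put $b^*=\min(b,2M-b)$. We claim that

$$|\Lambda(\psi_b)|\le M(b^*)^2(0.95)^{b^*}\qquad\text{if }b^*>K. \tag{4.4}$$

The polynomial $\Pi(\beta)=\beta(M-\beta)\pi_b(\beta)$ has degree at most $l$. By (4.3),

$$\Lambda(\psi_b)=\sum_{\substack{X,Y\subset\{1,\dots,M\}\\|X|+|Y|=b}}(-1)^{|X|}\,\Pi(|X|).$$

Group the pairs $(X,Y)$ by their intersection and their symmetric difference $X\triangle Y$. Up to sign, each group contributes a finite difference of $\Pi$ of order $|X\triangle Y|$. This is zero when $|X\triangle Y|>l$. Therefore

$$\Lambda(\psi_b)=\sum_\beta(-1)^\beta\beta(M-\beta)\,c_{\beta,b-\beta}\,\theta_\beta,$$

where $\theta_\beta$ is the fraction of pairs of sizes $\beta$ and $b-\beta$ that satisfy $|X\triangle Y|\le l$. This fraction vanishes unless $|2\beta-b|\le l$, which leaves at most $l+1\le b^*$ values of $\beta$.

To bound $\theta_\beta$ for these values, complement both sets if $b>M$. The smaller set then has a size $a$ with $l\le(b^*-l)/2\le a\le M/2$. Fixing the other set, we get

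$$\theta_\beta\le\sum_{j\le l}\frac{\binom Mj}{\binom Ma}=\sum_{j\le l}\frac{\binom aj}{\binom{M-j}{a-j}}\le\sum_{j\le l}\binom aj2^{j-a}\le4^l\Big(\frac34\Big)^a\le5^l\Big(\frac34\Big)^{b^*/2}.$$

Here we used $M-j\ge2(a-j)$ and $2^j\le4^l2^{-j}$. Since $l<b^*/20$ and $5^{1/20}\sqrt{3/4}<0.95$, it follows that $\theta_\beta\le(0.95)^{b^*}$. Together with $\beta(M-\beta)\le Mb^*$, this proves (4.4).

*Step 3: extreme degrees.* Let $\chi(b)=2(1-b/(2K))_+-(1-b/K)_+$. For $b\ge0$, this function takes values in $[0,1]$, equals $1$ for $b\le K$, and vanishes for $b\ge2K$. Put

$$\psi^-=\sum_b\chi(b)\psi_b,\qquad\psi^+=\sum_b\chi(2M-b)\psi_b.$$

Fejér means do not increase the maximum norm. Apply them to $\psi(e^{i\theta}u,e^{i\theta}v)$ and to $e^{-2iM\theta}\psi(e^{i\theta}u,e^{i\theta}v)$, as functions of $\theta$. This gives $|\psi^\pm|\le3$ on the torus.

The polynomials $\psi^-(u,1)$ and $u^M\psi^+(1/u,1)$ have degree at most $2K$. By Bernstein's inequality,

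$$|\Lambda(\psi^\pm)|\le3(2KM+4K^2)\le12KM.$$

The remainder $\psi-\psi^--\psi^+$ equals $\sum_{b^*>K}(1-\chi(b^*))\psi_b$. By (4.4), its contribution to $\Lambda(\psi)$ is at most an absolute constant times $M$. □

We can now compare the upper and lower bounds on the speed.

*Proof of Theorem 2.3* Choose $d\ge3$ with $2/(d-2)\le\varepsilon$. For a suitable $c_\varepsilon$ the theorem is trivial if $m<2d^2$ or $16s>M^2$, so assume that neither holds. Let $\gamma=1/(40\kappa)$ and $k=\lfloor4s/M\rfloor$.

Rotate the coordinates so that each of the finitely many forms $\omega_\nu$ has a nonzero coefficient of $\partial_y^k$. Up to a constant, each then factors as in (4.1). The conclusion of Proposition 2.7 is unaffected, because it holds for all $A$ of degree $2n$.

*First limit.* Fix $T>0$, and put $A_\delta(z)=TA_0(z/\delta)(1-z)^n$ for $\delta>0$. By Proposition 2.7, there is $H_\delta\in\mathcal W$ with $|H_\delta|^2=F_{A_\delta}-\gamma$. As $\delta\downarrow0$,

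$$|T^{-d}\delta^MH_\delta(z)|^2\to|z|^{2M}|z-1|^{2M},\qquad|H_\delta(\delta z)|^2\to F_{TA_0}(z)-\gamma.$$

Along a subsequence we therefore have limits

$$T^{-d}\delta^MH_\delta\to H\in\mathcal W,\qquad H_\delta(\delta\,\cdot)\to G_T.$$

Comparing the parts of degree $M$ gives $[G_T]_M=T^d[H]_M$.

Since $|H|=|z|^M|z-1|^M$, Lemma 4.1 shows that every component of $H$ lies in $V_k$. Lemma 4.2 thus applies to $e\cdot H$ for every unit vector $e$. So the loop $\phi(\vartheta)=[H]_M(e^{i\vartheta})$ satisfies $|\phi''+M^2\phi|\le C_0kM$ at $\pi/2$. As $|\phi|=1$ identically, at that angle we have

$$|\phi'|^2=-\phi\cdot\phi''\ge M^2-C_0kM.$$

We have found, for every $T>0$, a vector polynomial $G_T$ of a fixed length with

$$|G_T|^2=F_{TA_0}-\gamma,\qquad\sigma([G_T]_M)\ge M-C_0k. \tag{4.5}$$

*Second limit.* Let $T\to\infty$, and put $\xi_j=A_0'(ij)\ne0$. By (4.5), along a subsequence we have

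$$T^{-d}G_T\to G,\qquad G_T(ij+z/T)\to G^{(j)}(z)\quad(j=1,\dots,n),$$

where $|G|=|A_0|^d$ and $|G^{(j)}|^2=F_{\xi_jz}-\gamma$. Comparing the parts of degree $d$ gives $[G^{(j)}]_d=[G(ij+\cdot)]_d$. Now (4.5) and Lemmas 3.2 and 3.1 yield

$$M-C_0k\ \le\ \sigma([G]_M)\ \le\ \sum_{j=1}^n\sigma([G^{(j)}]_d)\ \le\ M-n\,c_d\,\gamma^{2+\varepsilon}.$$

Hence $k\ge c_dn\gamma^{2+\varepsilon}/C_0$. Since $n=M/d$ and $M\ge m/4$,

$$s\ \ge\ \frac{kM}4\ \ge\ \frac{c_d}{64\,d\,C_0}\cdot\frac{m^2}{(40\kappa)^{2+\varepsilon}}.\qquad\square$$

## 5 What if the blocks have linear size?

By Theorem 2.3, blocks of size $O(m)$ lose a factor of at least $m^{1/2-o(1)}$. We show that a polynomial loss can be achieved with such blocks.

Let $L$ range over the linear functionals on the real-valued polynomials of degree at most $m$ in each of $z$ and $\bar z$. With $a,b\in\mathbb C[z]$, consider the problem

$$\begin{aligned}
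\inf_L\quad&L(f)\\
s.t.\quad&L(g)=1,\qquad L(|a|^2)\ge0\quad(\deg a\le m),\\
&L(|a+\bar zb|^2)\ge0\quad(\deg a,\deg b<m).
\end{aligned} \tag{5.1}$$

The last constraint is the partial transpose condition of quantum information theory [16]. The two Hermitian blocks have sizes $m+1$ and $2m$. In real form, (5.1) is therefore a relaxation with block size $4m$.

**Proposition 5.1** *The value of (5.1) is at least $r^*/(Cm^3)$, where $C$ is an absolute constant.*

*Proof* Assume $r^*>0$, so that $p$ and $q$ are coprime. For feasible $L$, put $\|h\|=L(|h|^2)^{1/2}$. This is a seminorm on each of the two spaces in (5.1).

The rational map $-p/q$ has at most $2m-2$ critical values. So the unit disc contains a disc $\Delta$ that avoids them and has radius $\rho\ge c/\sqrt m$, with $c>0$ absolute. For $\theta\in\Delta$, the polynomial $R_\theta=p+\theta q$ has $m$ simple roots $\zeta_j(\theta)$, each univalent on $\Delta$. Put

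$$v_j=\frac{R_\theta}{z-\zeta_j},\qquad Y_j=(\bar z-\bar\zeta_j)v_j.$$

Then $\|Y_j\|^2=\|R_\theta\|^2\le2L(f)$ and $\bar\partial_\theta Y_j=-\overline{\zeta_j'}\,v_j$.

Let $\theta_0$ be the center of $\Delta$. Choose a smooth probability density $\chi$, radial about $\theta_0$ and supported in $|\theta-\theta_0|\le\rho/2$, with $\int|\bar\partial\chi|=O(1/\rho)$. The product $\zeta_j'v_j$ is holomorphic in $\theta$. The mean value property and integration by parts give

$$(\zeta_j'v_j)(\theta_0)=\int_\Delta\chi\,\zeta_j'v_j=\int_\Delta\bar\partial_\theta\Big(\chi\,\zeta_j'/\overline{\zeta_j'}\Big)\,Y_j.$$

Bieberbach's inequality for univalent functions gives $|\zeta_j''/\zeta_j'|\le8/\rho$ on the support of $\chi$. Hence $\|\zeta_j'v_j\|^2\le C_1mL(f)$ at $\theta_0$, with $C_1$ absolute.

Now fix $\theta=\theta_0$. Since $\zeta_j'=-q(\zeta_j)/R_\theta'(\zeta_j)$, Lagrange interpolation reads

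$$z^t=-\sum_{j=1}^m\frac{\zeta_j^t}{q(\zeta_j)}\,\zeta_j'v_j\qquad(0\le t<m).$$

Also $r^*g(\zeta_j)\le f(\zeta_j)\le2|q(\zeta_j)|^2$. By the Cauchy–Schwarz inequality,

$$1=\sum_{t<m}\|z^t\|^2\le\Big(\sum_j\frac{g(\zeta_j)}{|q(\zeta_j)|^2}\Big)\Big(\sum_j\|\zeta_j'v_j\|^2\Big)\le\frac{2C_1m^3}{r^*}L(f).\qquad\square$$

## 6 Conclusions and future work

Among relaxations of (1.1) with fixed constraints, recovering any constant fraction of the SOS bound of [15] requires blocks of order $m^2$. The original relaxation has this size. Auxiliary variables, other bases and additional blocks cannot lower the order.

The exponent of $m$ in Theorem 2.3 is sharp, but we have not determined the exponent of $\kappa$. A bound $s\ge cm^2/\kappa^a$ holds for every $a>2$, and by Proposition 5.1 it fails for $a<1/3$. Our results also leave open whether $r^*/r^*_{\rm sos}$ is bounded independently of $m$. If it is, then $m^2$ is also the exact order of the block size needed to approximate the true distance within a large enough constant. Finally, it would be useful to know whether the formulations excluded in Remark 2.4 can work with smaller blocks.
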